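\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\fg}{\mathfrak g}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{id}

\begin{document}

\title{Deep neural networks with every continuous non-affine activation overcome the curse of dimensionality for space-time solutions of semilinear heat equations, and standard activations do so for the derivatives}
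\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grid-based methods for nonlinear partial differential equations (PDEs) have a cost that is exponential in the dimension $d$. Ackermann, Jentzen, Kuckuck, and Padgett proved that deep neural networks with ReLU, leaky ReLU, or softplus activation avoid this curse of dimensionality for semilinear heat equations with Lipschitz nonlinearities: a number of parameters polynomial in $d$ and $1/\eps$ suffices for a space-time $L^p$-error $\eps$. We strengthen their theorem in two directions, with no further assumption on the equation. First, we determine all continuous activations for which it holds: they are exactly the non-affine ones. We need no differentiability, modulus of continuity, growth bound, representation of the identity, or skip connection, and discontinuous activations such as the Heaviside function are covered too. Second, we approximate derivatives. For softplus, tanh, GELU, and many other activations, one network of polynomial size has a uniformly small error and a uniformly small PDE residual, and its time derivative, gradient, and Hessian are uniformly within $\eps$ of those of the solution at times $t\ge\eps$. For ReLU and leaky ReLU we obtain the function and its first derivatives. For all activations just named, nothing is assumed about the weights or derivatives of the networks that approximate the initial values.
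\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Discretizing a partial differential equation (PDE) on a grid in $\R^d$ takes a number of unknowns that is exponential in $d$. This is the curse of dimensionality (COD). Deep learning methods replace the grid by an artificial neural network (ANN). They can avoid the COD only if accurate ANNs of polynomial size exist. Such existence results ought to hold for the activation function that a method uses and in the norm that it minimizes. Physics-informed methods \cite{RPK}, for instance, use smooth activations and minimize the PDE residual, which involves second derivatives of the ANN.

For semilinear heat equations with Lipschitz nonlinearities, the first existence result is due to Hutzenthaler et al.\ \cite{HJKN}. It concerns ReLU networks and the $L^2$-error at the terminal time. It was extended to variable coefficients in \cite{CHW}, and to $L^p$-errors with ReLU, leaky ReLU, and softplus activation in \cite{AJKKP,NNLp}. Uniform errors for the linear heat equation are treated in \cite{GGJKS}. Our starting point is the theorem of Ackermann, Jentzen, Kuckuck, and Padgett \cite[Theorem~1.1]{AJKP}, which gives $L^p$-approximation on space-time regions for the same three activations. Its general form \cite[Theorem~5.3]{AJKP} assumes that the activation represents the identity exactly and efficiently approximates products, hat functions, and the nonlinearity. The first of these assumptions already excludes all bounded activations.

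Mukhammadiev \& Salimova \cite{MS} and Neufeld \& Nguyen \cite{NNres} recently dispensed with the identity by passing to residual networks, whose skip connections supply it. Their $L^2$-results at a fixed time allow any continuous activation for which the data have suitable Lipschitz network approximations. In \cite{MS} this hypothesis is verified for a class of monotone sigmoidal activations. As for derivatives, the networks in \cite{NNgrad,NNres} approximate the gradient of the solution by additional outputs, which does not control the gradient of the network itself. De Ryck \& Mishra \cite{DRM} bound the $L^2$-residual of tanh networks for equations including the Allen--Cahn equation. They use higher smoothness of the solution and bounds on the derivatives of the approximating networks.

In this work we show that, for plain feedforward ANNs, the structural assumptions on the activation can all be dropped, and that the hypotheses of \cite[Theorem~1.1]{AJKP} already imply the approximation of derivatives. We use the same ANNs as \cite{AJKP}. Given $a\colon\R\to\R$, an \emph{$a$-network} $\Phi$ is a list of affine maps $A_k\colon\R^{l_{k-1}}\to\R^{l_k}$, $1\le k\le n$. It has $\cP(\Phi)=\sum_{k=1}^nl_k(l_{k-1}+1)$ parameters. We also write $\Phi$ for its realization $A_n\circ a\circ\dots\circ a\circ A_1$, in which $a$ acts coordinatewise. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$.

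\begin{theorem}\label{thm:act}
Let $T>0$ and $\kappa\ge1$, and let $f\colon\R\to\R$ be Lipschitz continuous. For every $d\in\N$ let $g_d\colon\R^d\to\R$ satisfy for all $x,y\in\R^d$ that
\begin{equation}\label{eq:data}
|g_d(x)|\le\kappa d^\kappa(1+|x|)^\kappa,\qquad
|g_d(x)-g_d(y)|\le\kappa d^\kappa(1+|x|+|y|)^\kappa|x-y|,
\end{equation}
and let $u_d$ be the solution of at most polynomial growth of
\begin{equation}\label{eq:pde}
\partial_tu_d=\Delta_xu_d+f(u_d),\qquad u_d(0,\cdot)=g_d .
\end{equation}
Let $a\colon\R\to\R$ be Borel measurable, and let $I$ be a compact interval on which $a$ is Riemann integrable and not almost everywhere equal to an affine function. Assume at least one of the following two conditions.
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item\label{H1} For all $d\in\N$, $\eps\in(0,1]$ there is an $a$-network $G$ with $\cP(G)\le\kappa(d/\eps)^\kappa$ and $|g_d-G|\le\eps$ on $[-1/\eps,1/\eps]^d$.
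\item\label{H2} For all $d,k\in\N$ there is a Boolean circuit of size at most $\kappa(dk)^\kappa$ which maps every $z\in\Z^d\cap[-k^2,k^2]^d$ to an integer $j$ with $|g_d(z/k)-j/k|\le1/k$. Here integers are written in binary.
\end{enumerate}
Put $E_{d,\eps}=[0,T]\times[-1/\eps,1/\eps]^d$. Then there is $c>0$ such that the following holds for all $d\in\N$, $\eps\in(0,1]$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $p\in[1,\infty)$ and every Borel probability measure $\nu$ on $E_{d,\eps}$ there is an $a$-network $U$ with
\[
\|u_d-U\|_{L^p(\nu)}\le\eps\qquad\text{and}\qquad\cP(U)\le c\,(pd/\eps)^c .
\]
\item If $a$ is H\"older continuous or of bounded variation on $I$, there is an $a$-network $U$ with $|u_d-U|\le\eps$ on $E_{d,\eps}$ and $\cP(U)\le c\,(d/\eps)^c$.
\end{enumerate}
\end{theorem}

Every continuous non-affine function is admissible in Theorem~\ref{thm:act}. This includes polynomials and nowhere differentiable functions with an arbitrarily bad modulus of continuity. For affine activations the conclusion is false (Proposition~\ref{prop:sharp}), so the continuous activations are completely classified.

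The hypotheses of \cite[Theorem~1.1]{AJKP} imply \eqref{eq:data} and \ref{H1} with a larger $\kappa$. Indeed, they bound $g_d$ and $\nabla g_d$ polynomially, and for every $\delta\in(0,1]$ they provide a network of polynomial size whose error on $[-1/\eps,1/\eps]^d$ is at most $\delta\kappa d^\kappa(1+d\eps^{-\kappa})$. That theorem thus follows from item~(i) for the normalized Lebesgue measure on $[0,T]\times[0,1]^d$, with Jensen's inequality when $p<1$. The alternative condition \ref{H2} does not involve $a$. It holds whenever $g_d$ can be evaluated in polynomial time, and for such data the theorem applies to all admissible activations.

For the second result, call $a\in C^2(\R)$ \emph{saturating} if some $a$-network $s\colon\R\to\R$ satisfies
\begin{equation}\label{eq:sat}
|s(z)-\1_{\{z>0\}}|+|zs'(z)|+|z^2s''(z)|\to0\qquad\text{as }|z|\to\infty .
\end{equation}
For tanh, arctan, and the logistic function, $s$ can be taken to be an affine function of $a$. For softplus, GELU, and SiLU one can take $s(z)=a(z+1)-a(z)$.

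\begin{theorem}\label{thm:der}
Assume the hypotheses of Theorem~\ref{thm:act} and put $E'_{d,\eps}=\{(t,x)\in E_{d,\eps}:t\ge\eps\}$. In each of the following two cases there is $c>0$ such that for all $d\in\N$, $\eps\in(0,1]$ there is an $a$-network $U$ with $\cP(U)\le c\,(d/\eps)^c$ and the stated properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $a$ be continuous and piecewise affine with finitely many pieces. Then $|u_d-U|\le\eps$ on $E_{d,\eps}$, and $|\partial(u_d-U)|\le\eps$ almost everywhere on $E'_{d,\eps}$ for all $\partial\in\{\partial_t,\partial_{x_1},\dots,\partial_{x_d}\}$.
\item Let $a\in C^2(\R)$. Assume that $a$ is saturating, or that \ref{H2} holds, or that \ref{H1} holds with networks $G$ whose first and second derivatives are bounded by $\exp(\kappa(d/\eps)^\kappa)$ on $[-1/\eps,1/\eps]^d$. Then
\[
|u_d-U|+|\partial_tU-\Delta_xU-f(U)|\le\eps\qquad\text{on }E_{d,\eps},
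\]
and $|\partial(u_d-U)|\le\eps$ on $E'_{d,\eps}$ for all $\partial\in\{\partial_t,\partial_{x_i},\partial_{x_i}\partial_{x_j}:1\le i,j\le d\}$.
\end{enumerate}
\end{theorem}

Under the hypotheses of \cite[Theorem~1.1]{AJKP} alone, softplus networks therefore approximate every derivative that occurs in the PDE, and ReLU and leaky ReLU networks approximate all first derivatives. This holds although $f$ is only Lipschitz and the given networks $G$ may oscillate arbitrarily fast. The derivative estimates cannot be extended down to $t=0$ (Proposition~\ref{prop:sharp}). Measures with unbounded support, as in \cite[Corollary~5.4]{AJKP}, are treated in Corollary~\ref{cor:unb}.

Both theorems are existence results and say nothing about training. Unlike \cite[Theorem~5.3]{AJKP}, we do not track the exponent $c$. We leave open whether Theorem~\ref{thm:act}(ii) holds for all continuous non-affine activations, and whether Theorem~\ref{thm:der}(ii) holds under \ref{H1} alone for all non-affine $a\in C^2(\R)$.

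We now describe the proofs and the sources of their ingredients. As in \cite{HJKN,AJKP}, we approximate $u_d$ by multilevel Picard (MLP) approximations \cite{EHJK,HJKNW}, and as in \cite{AJKP} we interpolate these in time. The usual way to transfer a construction to another activation is through difference quotients or the behaviour of the activation at infinity \cite{KL,ZLZ}. Neither is available here. Following Leshno et al.\ \cite{LLPS}, one can mollify $a$ and discretize the convolution, but the Riemann sums may converge arbitrarily slowly. Random sampling gives a rate, but only with high probability, and a rare large error can be amplified without control by later layers. We use stratified sampling, which has the sure accuracy of a Riemann sum and the probable accuracy of a Monte Carlo sum. With it we implement just one fixed map, close to $z\mapsto1-z^2$, on an interval that is invariant for every outcome. Iterating this map produces a sharp threshold. This amplification idea goes back to von Neumann's restoring organ \cite{vN}; see also Valiant \cite{Val}.

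For Theorem~\ref{thm:der} we evaluate a uniformly accurate network only at the nodes of a grid, so that its derivatives play no role, and multiply it by a cutoff that vanishes near the cell boundaries. Rounding to shifted grids is a known device in approximation theory \cite{LSYZ,YYX}, where exponentially many shifts in $d$ are used. Here polynomially many random shifts reproduce a mollification of $u_d$ together with its derivatives.

The article is organized as follows. Section~\ref{sec:pde} contains estimates for the PDE. Section~\ref{sec:calc} develops an ANN calculus for arbitrary activations, Section~\ref{sec:mlp} brings MLP approximations into the form this calculus needs, and Section~\ref{sec:der} passes from values to derivatives. The two theorems are proved in Section~\ref{sec:main}.

Throughout, $a$ and $I$ are as in Theorem~\ref{thm:act} unless stated otherwise, $L\ge1$ is a Lipschitz constant of $f$, and we write $g,u$ for $g_d,u_d$. The letter $C$ denotes sufficiently large constants that depend only on $T,\kappa,f,a,I$ and may change from line to line. A quantity is \emph{polynomial in $X\ge1$} if it is at most $CX^C$.

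\section{Properties of solutions of semilinear heat equations}\label{sec:pde}

In this section we prove standard stability and regularity estimates, with constants that are polynomial in $d$. Let $Z$ be a standard Gaussian vector in $\R^d$ and let $P_t\phi(x)=\E[\phi(x+\sqrt{2t}Z)]$. By a solution we mean a continuous function on $[0,\infty)\times\R^d$ that grows at most polynomially on bounded time intervals and satisfies
\begin{equation}\label{eq:duh}
u(t)=P_tu(0)+\int_0^tP_{t-s}f(u(s))\,ds .
\end{equation}
By It\^o's formula, classical solutions of polynomial growth satisfy \eqref{eq:duh}. For $r\ge0$ put $w_r(x)=(d+|x|^2)^{r/2}$ and $\|\phi\|_r=\sup_x|\phi(x)|/w_r(x)$.

\subsection{Perturbation estimates}

\begin{lemma}\label{lem:stab}
Let $r\ge0$, and allow $C$ to depend on $r$. For $0<t\le T+2$, $|\alpha|\le3$, $|y|_\infty\le1$, and measurable $\phi$ with $\|\phi\|_r<\infty$ we have
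\begin{equation}\label{eq:heat}
\|\partial^\alpha P_t\phi\|_r\le Ct^{-|\alpha|/2}\|\phi\|_r,\qquad\|\phi(\cdot+y)\|_r\le C\|\phi\|_r .
\end{equation}
Every continuous initial value of polynomial growth has a unique solution. Any two solutions $u,\tilde u$ satisfy for $t\le T+2$ that
\begin{equation}\label{eq:stab}
\|u(t)\|_r\le C(1+\|u(0)\|_r),\qquad\|u(t)-\tilde u(t)\|_r\le C\|u(0)-\tilde u(0)\|_r .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
We have $w_r(x+y)\le w_r(x)(1+|y|/\sqrt d)^r$, and every moment of $|Z|/\sqrt d$ is bounded independently of $d$. Moreover,
\[
\partial^\alpha P_t\phi(x)=(2t)^{-|\alpha|/2}\,\E\big[\phi(x+\sqrt{2t}Z)\,\mathrm{He}_\alpha(Z)\big],
\]
where the Hermite polynomial $\mathrm{He}_\alpha$ satisfies $\E[\mathrm{He}_\alpha(Z)^2]=\alpha!$. The Cauchy--Schwarz inequality gives \eqref{eq:heat}. By the case $\alpha=0$, the Picard iteration for \eqref{eq:duh} converges in $\|\cdot\|_r$, uniformly on bounded time intervals, whenever $\|u(0)\|_r<\infty$. Gronwall's inequality gives uniqueness and \eqref{eq:stab}.
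\end{proof}

\subsection{Regularity estimates}

\begin{lemma}\label{lem:reg}
Assume \eqref{eq:data} and let $\tau\in(0,1]$, $R\ge1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $t\in[0,T]$ we have $\|u(t+\tau)-u(t)\|_\kappa\le Cd^C\sqrt\tau$.
\item The function $u$ solves \eqref{eq:pde} classically for $t>0$. For $\partial\in\{\id,\partial_t,\partial_{x_i},\partial_{x_i}\partial_{x_j}\}$, the supremum of $|\partial u|$ and the $\frac14$-H\"older constant of $\partial u$ with respect to $|\cdot|_\infty$ on $[\tau,T+2]\times[-R,R]^d$ are polynomial in $dR/\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Write $\|\cdot\|=\|\cdot\|_\kappa$ and $F(s)=f(u(s))$, and let $\lesssim$ hide factors $Cd^C$. By \eqref{eq:data} and \eqref{eq:stab} we have $\|F(s)\|\lesssim1$ and $\|P_\tau g-g\|\lesssim\sqrt\tau$. Hence $\|u(\tau)-g\|\lesssim\sqrt\tau$. Applying \eqref{eq:stab} to $u$ and $u(\cdot+\tau)$ proves~(i).

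The weak derivatives of $g$ satisfy $\|\partial_{x_j}g\|\lesssim1$. Differentiating \eqref{eq:duh} and using \eqref{eq:heat} gives $\|\partial_{x_j}u(t)\|\lesssim1$. As $f$ is Lipschitz, the weak derivatives of $F(s)$ satisfy $\|\partial_{x_j}F(s)\|\lesssim1$. Each of $u$, $\partial_{x_j}u$, $\partial_{x_i}\partial_{x_j}u$ therefore has the form
\begin{equation}\label{eq:form}
\mathsf DP_t\phi+\int_0^t\mathsf DP_{t-s}\phi_s\,ds,\qquad\mathsf D\in\{\id,\partial_{x_i}\},\quad\|\phi\|+\sup_s\|\phi_s\|\lesssim1 .
\end{equation}
Its norm is $\lesssim t^{-1/2}$. Let $0\le h\le\eta$ and $|y|_\infty\le\eta\le1$. From \eqref{eq:heat} and $\partial_sP_s=\Delta P_s$ we obtain for $0<s\le T+2-h$ that
\[
\|\mathsf DP_{s+h}\phi(\cdot+y)-\mathsf DP_s\phi\|\lesssim\min\{s^{-1/2},\eta s^{-3/2}\}\|\phi\|\le\eta^{1/4}s^{-3/4}\|\phi\| .
\]
The right side is integrable in $s$, and the additional integral over $[t,t+h]$ contributes $\lesssim\eta^{1/2}$. So the increment of \eqref{eq:form} from $(t,x)$ to $(t+h,x+y)$ is $\lesssim\eta^{1/4}t^{-3/4}w_\kappa(x)$. This proves (ii) for $u$ and its spatial derivatives. Finally, \eqref{eq:duh} implies $\partial_tu=\Delta_xu+f(u)$ in the sense of distributions. The right side is continuous for $t>0$ and obeys the claimed bounds, which completes the proof.
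\end{proof}

\section{ANN calculus for arbitrary activation functions}\label{sec:calc}

The goal of this section is Proposition~\ref{prop:emul}. It says that $a$-networks can carry out, at polynomial cost, any computation that tolerates small errors. In Subsection~\ref{ss:circ} we formalize such computations. In Subsection~\ref{ss:layer} we construct the single layer from which all our networks are assembled.

\subsection{ANNs and real circuits}\label{ss:circ}

The \emph{size} of an $a$-network is $\cN(\Phi)=l_0+\dots+l_n$. Since $\cN(\Phi)\le\cP(\Phi)\le\cN(\Phi)^2$, it suffices to bound sizes. Networks can be composed by merging adjacent affine maps, and their numbers of hidden layers then add. Networks with equally many hidden layers can be run in parallel. The size is subadditive under both operations. Affine maps count as networks without hidden layers.

\begin{definition}[Gates and real circuits]
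Let $B\ge2$. A \emph{$B$-gate} is a $1$-Lipschitz function $\R\to[-B,B]$ that is constant on $(-\infty,-B]$ and on $[B,\infty)$. A \emph{(real) $B$-circuit} is a real-valued composition $A_n\circ\Sigma_n\circ\dots\circ A_1\circ\Sigma_1$ with at most $B$ gates in total, where each $\Sigma_k$ applies a $B$-gate to every coordinate and each $A_k$ is affine with coefficients in $[-B,B]$. A \emph{$\delta$-run} is an evaluation of the circuit in which the output of every gate may be changed by at most $\delta$.
\end{definition}

For example, $\cl_b(z)=\max\{-b,\min\{z,b\}\}$ is a $B$-gate for $0<b\le B$. A $B$-circuit is a $B'$-circuit for every $B'\ge B$. The \emph{gain} of a circuit is $\prod_k\max\{1,\|A_k\|\}$, where $\|A_k\|$ is the largest absolute row sum of the linear part of $A_k$. The output of a $\delta$-run differs from the exact output by at most $n\delta$ times the gain.

\begin{definition}[Random networks]
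A \emph{random $a$-network} has a fixed architecture and random parameters. For $\delta\in(0,1]$, an event is \emph{$\delta$-likely} if its probability is at least $1-e^{-1/\delta}$. We call $a$ \emph{regular} if it is H\"older continuous or of bounded variation on $I$.
\end{definition}

The intersection of $m$ events that are $(\delta/m)$-likely is $\delta$-likely, because $me^{-m/\delta}\le e^{-1/\delta}$. For a deterministic network, a $\delta$-likely statement is simply true.

\subsection{A random layer with bistable dynamics}\label{ss:layer}

Let $J=[-\frac54,\frac54]$ and $q(z)=1-z^2$, so that $q(J)=[-\frac9{16},1]$. The next lemma shows that noisy iteration of any map close to $q$ detects the sign of a small number.

\begin{lemma}\label{lem:dyn}
There is $\eta\in(0,\frac1{10}]$ such that for every $\psi$ with $\|\psi-q\|_{C^1(J)}\le\eta$ there are $z_*\in(0,1)$, $\rho\in(0,\frac1{20}]$, $c_0,C_0>0$, and affine functions $\lambda_0,\lambda_1$ with the following property. Let $\gamma\in(0,\frac12]$, $\gamma\le|s|\le1$, and $\ell\ge C_0\ln(1/\gamma)$. If $z_0=z_*+\rho s$ and $z_1,\dots,z_\ell\in J$ satisfy $|z_k-\psi(z_{k-1})|\le c_0\gamma$ for all $k$, then
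\[
|\lambda_{\ell\bmod2}(z_\ell)-\1_{\{s>0\}}|\le\gamma .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dyn}]
The map $\chi_0=q\circ q$ is increasing on $[0,1]$, and $\chi_0(z)-z=z(1-z)(z^2+z-1)$. Its fixed points in $[0,1]$ are $0$, $\varphi=(\sqrt5-1)/2$, and $1$, with derivatives $0$, $4\varphi^2\in(\frac32,2)$, and $0$. Its iterates tend to $0$ on $[0,\varphi)$ and to $1$ on $(\varphi,1]$, uniformly on compact subsets. Put
\[
N_-=[-\rho,\rho],\qquad N_+=[1-\rho,1+\rho],\qquad X_\pm=\{z:\rho/2\le\pm(z-\varphi)\le4\rho\}.
\]
Fix $\rho$ so small that $\frac32<\chi_0'<2$ on $[\varphi-4\rho,\varphi+4\rho]$ and $|\chi_0'|<\frac12$ on $N_\pm$. Then $\chi_0$ maps $N_\pm$ into its interior. Fix $k_0$ such that the $k_0$-th iterate of $\chi_0$ maps $X_\pm$ into the interior of $N_\pm$.

If $\eta$ is small, then $\chi=\psi\circ\psi$ has the same properties and has a fixed point $z_*$ with $|z_*-\varphi|\le\rho/2$. Let $z_\pm$ be the fixed point of $\chi$ in $N_\pm$. Since $\chi(z_-)\ne\chi(z_+)$, we have $\psi(z_-)\ne\psi(z_+)$. Let $\lambda_0$ map $z_-,z_+$ to $0,1$, and let $\lambda_1$ map $\psi(z_-),\psi(z_+)$ to $0,1$.

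As $|\psi'|\le3$, the points $y_k=z_{2k}$ satisfy $|y_{k+1}-\chi(y_k)|\le4c_0\gamma$. Take $c_0\le\rho/16$. As long as $\rho\gamma\le|y_k-z_*|<\rho$, the next step multiplies $y_k-z_*$ by a factor in $[\frac54,\frac94]$. After $O(\ln(1/\gamma))$ steps we thus have $y_k\in X_\pm$, where $\pm$ is the sign of $s$. If $c_0$ is small enough, the sequence is in $N_\pm$ after $k_0$ further steps and stays there. From then on $|y_{k+1}-z_\pm|\le\frac12|y_k-z_\pm|+4c_0\gamma$. After another $O(\ln(1/(c_0\gamma)))$ steps, and at all later times, we obtain
\[
|z_{2k}-z_\pm|\le9c_0\gamma,\qquad|z_{2k+1}-\psi(z_\pm)|\le28c_0\gamma .
\]
It remains to choose $c_0$ small in terms of the slopes of $\lambda_0,\lambda_1$, and then $C_0$ large.
\end{proof}

\begin{lemma}\label{lem:layer}
There are a function $\psi$ as in Lemma~\ref{lem:dyn} and, for every integer $n\ge C$, a random $a$-network $\Psi_n$ with one hidden layer, size at most $Cn$, and parameters bounded by $C$, such that the following holds.
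\begin{enumerate}[label=\textup{(\roman*)}]
\item For every outcome, $\Psi_n(J)\subseteq J$, and for inputs in $J$ the function $a$ is evaluated only on $I$.
\item For $z\in J$ and $\gamma>0$ we have $\Prob(|\Psi_n(z)-\psi(z)|>\gamma)\le2\exp(-n\gamma^2/C)$.
\item If $a$ is regular, then $\sup_J|\Psi_n-\psi|\le Cn^{-1/C}$ for every outcome.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
The second distributional derivative of $a$ is not zero in the interior of $I$. So there is a test function $\phi$ supported in this interior with $\int a\phi''=1$. Choose $s_0>0$ with $\operatorname{supp}\phi+[-2s_0,2s_0]\subseteq I$. The function $\tilde a(s)=\int\phi(y)a(y+s)\,dy$ is smooth on $[-s_0,s_0]$, and $\tilde a''(0)=1$. Hence
\[
\psi(z)=1-h^{-2}\big(\tilde a(hz)+\tilde a(-hz)-2\tilde a(0)\big)
\]
tends to $q$ in $C^1(J)$ as $h\to0$. Fix $h\in(0,s_0/2]$ with $\|\psi-q\|_{C^1(J)}\le\eta$.

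Let $n\ge1/s_0$. For every interval $[i/n,(i+1)/n]$, $i\in\Z$, that meets $\operatorname{supp}\phi$, let $Y_i$ be uniformly distributed on it, independently for different $i$. Define
\begin{equation}\label{eq:layer}
\Psi_n(z)=1+\frac{2\tilde a(0)}{h^2}-\frac1{h^2n}\sum_i\phi(Y_i)\big(a(Y_i+hz)+a(Y_i-hz)\big).
\end{equation}
For $z\in J$ all arguments of $a$ lie in $I$, and $\E[\Psi_n(z)]=\psi(z)$. The sum has at most $Cn$ independent terms, each bounded by $C$. Hoeffding's inequality gives (ii).

Let $\omega_n$ be the supremum of the differences between the upper and lower Darboux sums of $a$ over partitions of $I$ with mesh at most $1/n$. Riemann integrability gives $\omega_n\to0$, and $\omega_n\le Cn^{-1/C}$ if $a$ is regular. For $|s|\le s_0$ and every outcome, $n^{-1}\sum_i\phi(Y_i)a(Y_i+s)$ is a Riemann sum for $\tilde a(s)$. The intervals $[i/n,(i+1)/n]+s$ can be completed to a partition of $I$ with mesh at most $1/n$, and $\phi$ is Lipschitz. Therefore $\sup_J|\Psi_n-\psi|\le C(\omega_n+1/n)$. This proves (iii). Since $|\psi|\le\frac{11}{10}$ on $J$, it also proves (i) for large $n$.
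\end{proof}

\subsection{ANN approximations for gates and real circuits}

In the next lemma the depth can be prescribed. This takes the place of a representation of the identity when networks of different depths are combined.

\begin{lemma}\label{lem:gate}
Let $\sigma$ be a $B$-gate, let $B'\ge B$ and $\delta\in(0,1]$, and let $\ell\ge C\ln(B'/\delta)$ be an integer. There is a random $a$-network $\Phi$ with exactly $\ell$ hidden layers, size at most $(\ell B'/\delta)^C$, and parameters bounded by $CB$, such that for every $z\in[-B',B']$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item for every outcome, $a$ is evaluated only on $I$ and $|\Phi(z)|\le C_*B$, where $C_*$ depends only on $a$ and $I$;
\item the event $|\Phi(z)-\sigma(z)|\le\delta$ is $\delta$-likely.
\end{enumerate}
If $a$ is regular, then $\Phi$ can be chosen deterministic. If $a$ is bounded on $\R$, then $|\Phi|\le CB$ on all of $\R$.
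\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
Let $\gamma\in(0,\frac12]$ satisfy $\ell\ge C_0\ln(1/\gamma)$, and let $n=\lceil(\ell/\gamma)^C\rceil$. With independent copies $\Psi^1,\dots,\Psi^\ell$ of $\Psi_n$, put
\[
H(s)=\lambda_{\ell\bmod2}\big(\Psi^\ell\circ\dots\circ\Psi^1(z_*+\rho s)\big).
\]
For $|s|\le1$ all intermediate values $z_k$ lie in $J$. Hence $|H(s)|\le C_1$, where $C_1=\max_J\max\{|\lambda_0|,|\lambda_1|\}$. By conditioning on the earlier layers and using Lemma~\ref{lem:layer}(ii), each event $|z_k-\psi(z_{k-1})|\le c_0\gamma$ is $(\gamma/\ell)$-likely. Lemma~\ref{lem:dyn} now shows that
\begin{equation}\label{eq:comp}
|H(s)-\1_{\{s>0\}}|\le\gamma\quad\text{is $\gamma$-likely whenever }\gamma\le|s|\le1 .
\end{equation}
If $a$ is regular, this inequality holds for every outcome by Lemma~\ref{lem:layer}(iii), and we fix one outcome.

Take $m=\lceil4(C_1+2)B/\delta\rceil$ and $\gamma=\delta/(4B'm)$, which the assumption on $\ell$ permits. With $y_i=-B+2Bi/m$, define
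\[
\Phi(z)=\sigma(y_0)+\sum_{i=1}^m\big(\sigma(y_i)-\sigma(y_{i-1})\big)H\Big(\frac{z-y_i}{2B'}\Big).
\]
Each increment of $\sigma$ is at most $2B/m$ in absolute value. This gives (i) with $C_*=1+2C_1$. If $H(s)$ is replaced by $\1_{\{s>0\}}$, the formula is within $2B/m$ of $\sigma(z)$. At most one index has $|z-y_i|<2B'\gamma$, and it contributes an error of at most $(C_1+1)2B/m$. By \eqref{eq:comp}, it is $\delta$-likely that the other indices together contribute at most $2B\gamma$. The total is at most $\delta$, which proves (ii).

The bounds on the size and the parameters follow from the construction. If $a$ is bounded, then \eqref{eq:layer} is bounded by $C$ on $\R$, and hence so is $H$.
\end{proof}

\begin{proposition}\label{prop:emul}
Let $F$ be a $B$-circuit with $k$ inputs, let $E\subseteq\R^D$, and let $G_1,\dots,G_k\colon\R^D\to\R$ be $a$-networks of size at most $B$ with $|G_i|\le B$ on $E$. For every $\delta\in(0,1]$ there is a random $a$-network $U$ of size at most $(B/\delta)^C$ such that for every $y\in E$:
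\begin{enumerate}[label=\textup{(\roman*)}]
\item for every outcome, $|U(y)|\le CB^3$;
\item it is $\delta$-likely that $U(y)$ is the output of a $\delta$-run of $F$ on $(G_1(y),\dots,G_k(y))$.
\end{enumerate}
If $a$ is regular, then $U$ can be chosen deterministic. If $a\in C^2(\R)$ and the first and second derivatives of the $G_i$ are bounded by $\Lambda\ge1$ on $E$, then those of $U$ are bounded by $\Lambda^2\exp((B/\delta)^C)$ on $E$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:emul}]
Put $B'=(C_*+1)B^3$ and $\ell=\lceil C\ln(B'B/\delta)\rceil$. Let $\ell_i$ be the number of hidden layers of $G_i$. Replace the gates of $F$ by independent networks from Lemma~\ref{lem:gate}, with range $B'$ and accuracy $\delta/B$. The gate that receives $G_i$ gets $\ell+\max_j\ell_j-\ell_i$ hidden layers, and every later gate gets $\ell$. Parallel branches then have equal depth, so the result is an $a$-network $U$ of the claimed size.

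By Lemma~\ref{lem:gate}(i) and induction over the layers of $F$, every gate input and the final output are bounded by $B\cdot B\cdot C_*B+B\le B'$. This proves (i). The network that replaces a gate is independent of its input. So its error is at most $\delta/B$ on a $(\delta/B)$-likely event. There are at most $B$ gates, which proves (ii).

For the last claim, the part of $U$ that follows the $G_i$ is a composition of at most $(B/\delta)^C$ maps between spaces of dimension at most $(B/\delta)^C$. Each map is affine with coefficients bounded by $CB$, or applies $a$ at points of $I$. The chain rule gives the bound.
\end{proof}

\subsection{Real circuits for computable initial values}

\begin{lemma}\label{lem:bool}
Assume \eqref{eq:data} and \ref{H2}, and let $R\ge1$, $\delta\in(0,1]$. There is a $B$-circuit, with $B$ polynomial in $dR/\delta$, such that every $(1/B)$-run on an input $x\in[-R,R]^d$ has output within $\delta$ of $g(x)$.
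\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bool}]
All parameters below are polynomial in $dR/\delta$. Choose an integer $k\ge R+4/\delta$ such that $|g(x)-g(y)|\le\delta/4$ whenever $|x|_\infty\le R$ and $|x-y|_\infty\le1/k$. Let the integer $M\ge1$ bound $|g|$ on $[-R,R]^d$ and all outputs $|j|$ of the Boolean circuit in \ref{H2}. At polynomial cost we may assume that this circuit is layered, consists of NAND and copy gates, and returns the $\lceil\log_2(2M+1)\rceil$ binary digits of $j+M$. Then $j/k$ is an affine function of these digits.

Let $\sigma(z)=\max\{0,\min\{z,1\}\}$. We implement NAND as $\sigma(5-3b-3b')$ and copying as $\sigma(3b-1)$. Both return the exact Boolean value if their inputs are within $\frac16$ of bits. So errors do not accumulate.

Put $N=\lceil CMd/\delta\rceil$. For $0\le i<N$ we feed a copy of this circuit with the digits of $z_\mu=\lfloor kx_\mu+i/N\rfloor$, $1\le\mu\le d$. On $[-R,R]$ each digit agrees with a $[0,1]$-valued $3kN$-Lipschitz function of $x_\mu$, unless $\dist(kx_\mu+i/N,\Z)<1/(3N)$. We use this Lipschitz function, which is a gate applied to $3kN\cl_R(x_\mu)$. For a given $x$ the exception occurs for at most one $i$ per coordinate, and hence in at most $d$ copies.

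Consider a $(1/B)$-run with $B\ge6(3kN+1)$. In each non-exceptional copy the input digits are correct up to $\frac16$, so the decoded output is within $\delta/2+CM/B$ of $g(x)$. In each exceptional copy the decoded output is bounded by $CM$. The average of the $N$ outputs thus has error at most $\delta/2+CM/B+CMd/N$. This is at most $\delta$ for suitable $N$ and $B$.
\end{proof}

\section{Real circuits for linear interpolations of MLP approximations}\label{sec:mlp}

In this section we approximate $u$ by a real circuit whose inputs are the time and finitely many values of $g$ (Proposition~\ref{prop:mlp}). The activation function plays no role here.

\subsection{Sampling and MLP error estimates}

\begin{lemma}\label{lem:samp}
Let $B\ge2$, $D,k\le B$, $\delta\in(0,1]$, and let $E\subseteq[-B,B]^D$ be a box. Let $X_1,\dots,X_N\colon E\to\R^k$ be i.i.d.\ random maps that are bounded by $B$ and $B$-Lipschitz in the maximum norms. If $N\ge(B/\delta)^C$, then $\sup_E|\frac1N\sum_jX_j-\E X_1|_\infty\le\delta$ with probability at least $\frac34$.
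\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:samp}]
It suffices to achieve the error $\delta/2$ on a $\delta/(4B)$-net of $E$, and there is such a net with at most $(9B^2/\delta)^D$ points. By Hoeffding's inequality, the probability of failure is at most $2k(9B^2/\delta)^D\exp(-N\delta^2/(8B^2))\le\frac14$.
\end{proof}

Let $\fg\colon\R^d\to[-1,1]$ be continuous, let $f_0\in\R$, and let $\sigma\colon\R\to[-1,1]$ be $1$-Lipschitz with $\sigma(0)=0$. For $m\in\N$ the MLP approximations of \cite{HJKNW} are the random fields given by $V_0=0$ and
\begin{equation}\label{eq:mlp}
\begin{split}
V_n(t,x)={}&tf_0+\frac1{m^n}\sum_{i=1}^{m^n}\fg(x+\sqrt{2t}Z_{0,i})\\
&+\sum_{l=1}^{n-1}\frac{Lt}{m^{n-l}}\sum_{i=1}^{m^{n-l}}
\big[\sigma\circ V_l^{l,i}-\sigma\circ V_{l-1}^{-l,i}\big]\big(tr_{l,i},\,x+\sqrt{2t(1-r_{l,i})}\,Z_{l,i}\big).
\end{split}
\end{equation}
Here the $Z_{l,i}$ are standard Gaussian vectors, the $r_{l,i}$ are uniform on $[0,1]$, the $V_k^{\pm l,i}$ are copies of $V_k$, and all of these are independent. The next lemma is a variant of \cite[Theorem~3.5]{HJKNW}. We include its short proof.

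\begin{lemma}\label{lem:mlp}
Let $v$ be the solution with initial value $\fg$ and nonlinearity $f_0+L\sigma$, and assume $|v|\le1$ on $[0,T]\times\R^d$. Then on this set
\[
\|V_n(t,x)-v(t,x)\|_{L^2(\Prob)}\le e^{2L^2T^2m}\,2^nm^{-n/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mlp}]
Put $\lambda=2L^2Tm$ and $e_n=\sup_{t\le T,\,x}e^{-\lambda t}\|V_n(t,x)-v(t,x)\|_{L^2}$. Let $Y$ be a random space-time point as in \eqref{eq:mlp}, independent of $V_l$. Then
\[
Lt\,\|\sigma(V_l(Y))-\sigma(v(Y))\|_{L^2}\le L\Big(t\int_0^te^{2\lambda s}\,ds\Big)^{1/2}e_l\le\frac{e^{\lambda t}e_l}{2\sqrt m}.
\]
The expectation of \eqref{eq:mlp} telescopes to $tf_0+P_t\fg(x)+Lt\,\E[\sigma(V_{n-1}(Y))]$. By \eqref{eq:duh}, $v(t,x)$ is the same expression with $v$ in place of $V_{n-1}$. Adding the bias and the standard deviations of the averages gives
\[
e_n\le m^{-n/2}+\frac1{2\sqrt m}\Big(e_{n-1}+\sum_{l=1}^{n-1}m^{-(n-l)/2}(e_l+e_{l-1})\Big).
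\]
Hence $x_n=m^{n/2}e_n$ satisfies $x_0\le1$ and $x_n\le1+\sum_{l<n}x_l$. It follows that $x_n\le2^n$.
\end{proof}

\subsection{Real circuits for solutions of PDEs}

\begin{proposition}\label{prop:mlp}
Assume \eqref{eq:data} and let $d\in\N$, $\eps\in(0,1]$. There are a number $B$ polynomial in $d/\eps$, points $\xi_1,\dots,\xi_N\in[-B,B]^d$, and a $B$-circuit $F$ such that for all $(t,x)\in E_{d,\eps}$, every $(1/B)$-run of $F$ on
\[
\big(t,g(x+\xi_1),\dots,g(x+\xi_N)\big)
\]
has output within $\eps$ of $u(t,x)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:mlp}]
\emph{Step 1: truncation.} Let $R=(2d/\eps)^{c_1}$ with a large constant $c_1\ge1$. In this proof, ``polynomial'' means polynomial in $R$ with constants independent of $c_1$. Let $\tilde g=g\circ\cl_R$, where $\cl_R$ acts coordinatewise, and let $\tilde u$ be the corresponding solution. By \eqref{eq:data} we have $\|g-\tilde g\|_{\kappa+1}\le Cd^\kappa/R$. So \eqref{eq:stab} gives $|u-\tilde u|\le\eps/4$ on $E_{d,\eps}$ if $c_1$ is large.

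By \eqref{eq:data} and \eqref{eq:stab} with $r=0$, there is a polynomial $M\ge1$ such that $|\tilde u|\le M$ on $[0,T]\times\R^d$ and $\tilde g$ is $M$-Lipschitz for $|\cdot|_\infty$. Lemma~\ref{lem:mlp} then applies to
\[
v=\frac{\tilde u}M,\qquad\fg=\frac{\tilde g}M,\qquad f_0=\frac{f(0)}M,\qquad\sigma(z)=\frac{f(M\cl_1(z))-f(0)}{LM}.
\]

\emph{Step 2: choice of the level.} Put $\delta=\eps/(8M)$ and $C_2=2e^{2L^2T^2}$. Let $m=n$ be the least integer $n\ge C_2^4$ with $n^{-n/4}\le\delta$. Lemma~\ref{lem:mlp} gives $|\E V_n-v|\le(C_2/\sqrt n)^n\le\delta$. Minimality and $n^n\le(n-1)^{3(n-1)}$ give $n^n\le C\delta^{-12}$. Hence $(Cn)^n$ is polynomial.

For fixed $t$, unroll \eqref{eq:mlp} into a tree. Its number of nodes satisfies $c_0'=1$ and $c'_n\le1+m^n+\sum_{l=1}^{n-1}m^{n-l}(c'_l+c'_{l-1})$, so $c'_n\le(4m)^n$ by induction. Calls of $V_0$ contribute zero and are discarded. Each leaf is then a value $\fg(x+\xi)$, where $\xi$ does not depend on $x$. The variances along a branch add up to $2t$, so $\xi$ has the law of $\sqrt{2t}Z$. Each call is an affine function of its leaves and of $\sigma$ applied to its subcalls. The absolute values of its coefficients sum to at most $b=1+T|f(0)|+2nLT$. There are at most $n$ generations of calls. In particular, $V_n(t,\cdot)$ is bounded by $b$ and is $b^n$-Lipschitz for $|\cdot|_\infty$, and $b^n$ is polynomial.

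\emph{Step 3: choice of an outcome.} Fix $t$. By Lemma~\ref{lem:samp}, the average $\bar V_t$ of polynomially many independent copies of $V_n(t,\cdot)$ satisfies
\begin{equation}\label{eq:avg}
|\bar V_t-v(t,\cdot)|\le2\delta\qquad\text{on }[-1/\eps,1/\eps]^d
\end{equation}
with probability at least $\frac34$. The probability that some leaf has $|\xi|_\infty>R/2$ is at most $CR^Ce^{-R^2/(16T)}$, which is below $\frac14$ if $c_1$ is large. We fix an outcome for which \eqref{eq:avg} holds and all leaves have $|\xi|_\infty\le R/2$. For $|x|_\infty\le1/\eps$ every leaf then equals $\cl_1(g(x+\xi)/M)$.

\emph{Step 4: interpolation.} Let $t_k=kT/K$ and $h_k(t)=\max\{0,1-|Kt/T-k|\}$ for $0\le k\le K$. By Lemma~\ref{lem:reg}(i) there is a polynomial $K$ such that $|u(t,x)-u(t_k,x)|\le\eps/4$ for $(t,x)\in E_{d,\eps}$ with $h_k(t)\neq0$. Therefore
\begin{equation}\label{eq:interp}
\Big|u(t,x)-M\sum_{k=0}^Kh_k(t)\bar V_{t_k}(x)\Big|\le\frac{3\eps}4\qquad\text{on }E_{d,\eps}.
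\end{equation}

The approximation in \eqref{eq:interp} is computed by a circuit as follows. The first layer applies the gate $z\mapsto\cl_1(z/M)$ to the inputs $g(x+\xi)$. All trees are evaluated in parallel, one generation per layer, starting with the deepest. Leaves that are needed later are passed on by $\cl_1$, and $t$ is passed on by $\cl_T$. This takes $n$ layers with row sums at most $b$. A bounded number of further layers, with polynomial row sums, computes the averages, the $h_k(t)$, and the products $yz=\frac14((y+z)^2-(y-z)^2)$. For the squares we use the gate $z\mapsto\cl_{b+1}(z)^2/(2b+2)$.

The number of gates, the coefficients, and the gain of this circuit are polynomial. So for a polynomial $B$, every $(1/B)$-run changes the output by at most $\eps/4$.
\end{proof}

\section{ANN approximations for derivatives}\label{sec:der}

In this section we show that approximating the values of a function with H\"older continuous derivatives is, up to a polynomial factor, as good as approximating those derivatives (Proposition~\ref{prop:der}). The result does not refer to a PDE. Piecewise affine functions are understood to be continuous with finitely many pieces, and $z_+=\max\{z,0\}$.

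\subsection{ANN approximations for polynomials and cubic splines}

\begin{definition}[Extended networks]
An \emph{extended network} is defined like an $a$-network, except that each hidden neuron may apply $a$, the identity, or the square function.
\end{definition}

Extended networks can pass on values and, by polarization, multiply them.

\begin{lemma}\label{lem:ext}
Let $a\in C^2(\R)$ be non-affine.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every extended network of size $n$ is a limit in $C^2_{\mathrm{loc}}$ of $a$-networks of the same depth and of size at most $2n$.
\item Let $M\ge1$ and $\vartheta\in(0,1]$. There is an extended network of size at most $C\ln(2M/\vartheta)$ that is within $\vartheta$ of $z_+^3$ in $C^2([-M,M])$. If $a$ is saturating, size $C$ suffices.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
Choose $b$ with $a'(b)\ne0$ and $a''(b)\ne0$. As $h\to0$ we have, in $C^2_{\mathrm{loc}}(\R)$,
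\[
\frac{a(b+hz)-a(b)}{ha'(b)}\to z,\qquad\frac{a(b+hz)+a(b-hz)-2a(b)}{h^2a''(b)}\to z^2 .
\]
Composition is continuous for this convergence, which proves (i).

In (ii) we may assume $M=1$, by homogeneity and after replacing $\vartheta$ by $\vartheta/M^3$. Suppose that $s$ satisfies \eqref{eq:sat}. The $C^2$-function $e(z)=z^3s(z)-z_+^3$ has $e(0)=e'(0)=0$ and $e''(z)=o(|z|)$ at infinity. Hence $z^3s(\lambda z)-z_+^3=\lambda^{-3}e(\lambda z)$ tends to $0$ in $C^2([-1,1])$ as $\lambda\to\infty$. The function $z^3s(\lambda z)$ is an extended network whose size does not depend on $\lambda$.

In general we use the Newton--Schulz iteration $s_0(z)=z$, $s_{k+1}=(3s_k-s_k^3)/2$. On $[0,1]$ we have $0\le s_k\le s_{k+1}\le1$ and
\[
1-s_{k+1}=(1-s_k)^2(1+s_k/2)\le(1-s_k)^{3/2},\qquad s_k'=\prod_{j<k}\tfrac32(1-s_j^2).
\]
Let $k\ge2$ and $\lambda=(3/2)^k$. The first relation gives $1-s_j(z)\le e^{-4\lambda z/9}$ for $j\ge k-2$. The second gives $0\le s_j'\le(3/2)^j$. When the product for $s_k'$ is differentiated, each term keeps one of the factors with $j\in\{k-2,k-1\}$. Consequently
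\[
|(1-s_k)^{(i)}(z)|\le C\lambda^ie^{-4\lambda z/9}\qquad(i=0,1,2,\ z\in[0,1]).
\]
As $s_k$ is odd, $z^3(1+s_k(z))/2$ is within $C/\lambda$ of $z_+^3$ in $C^2([-1,1])$. It is an extended network of size at most $Ck$.
\end{proof}

\subsection{Smoothing by randomly shifted grids}

\begin{proposition}\label{prop:der}
Let $a$ be non-affine. Assume that $a$ is piecewise affine and $m=1$, or that $a\in C^2(\R)$ and $m=2$. Let $B\ge2$, $D\le B$, let $E\subseteq[-B,B]^D$ be a compact box with non-empty interior, and put $E^+=E+[-1/B,1/B]^D$. Let $\cA\ni0$ be a set of multi-indices of order at most $m$. Let $v\colon E^+\to\R$ be such that each $\partial^\alpha v$, $\alpha\in\cA$, is bounded by $B$ and $\frac14$-H\"older continuous for $|\cdot|_\infty$ with constant $B$.

Let $\eps\in(0,1]$ and let $V$ be an $a$-network with $|V-v|\le(\eps/B)^C$ on $E^+$. Then there is an $a$-network $U$ with
\[
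\max_{\alpha\in\cA}\|\partial^\alpha(U-v)\|_{L^\infty(E)}\le\eps,\qquad\cN(U)\le(B/\eps)^C\big(\cN(V)+\Gamma\big).
\]
Here $\Gamma=0$ if $a$ is piecewise affine or saturating, and $\Gamma=\ln(1+\|V\|_{C^2(E^+)})$ otherwise.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:der}]
We write $\Pi$ for bounds of the form $(B/\eps)^C$, which may change from line to line and do not depend on $V$. We write $\|\cdot\|_{(m)}$ for the largest $L^\infty(E)$-norm of a partial derivative of order at most $m$.

\emph{Step 1: cutoffs and rounding.} The spline
\[
S(z)=\frac16\sum_{i=0}^3(-1)^i\binom3i(3z-i)_+^3
\]
is non-decreasing, vanishes for $z\le0$, equals $1$ for $z\ge1$, and has a Lipschitz second derivative. Put $h=(\eps/(4B))^4$, $\eta=1/(8D)$, $n=\lceil B/h\rceil+2$, and
\[
\beta(z)=\sum_{|k|\le n}\Big[S\Big(\frac{z-k}\eta+2\Big)-S\Big(\frac{z-k}\eta-1\Big)\Big],\qquad
\st(z)=-n+\sum_{k=1-n}^nS\Big(\frac{z-k}\eta+\frac12\Big).
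\]
On $[-n,n]$ the function $\beta$ is $1$-periodic with values in $[0,1]$. It equals $1$ if $\dist(z,\Z)\le\eta$ and $0$ if $\dist(z,\Z)\ge2\eta$. On the same interval $|\st(z)-z|\le2$, and $\st(z)=\lfloor z\rfloor$ if $\dist(z,\Z)\ge\eta/2$. For $\theta\in[0,1)^D$ define
\[
K_\theta(y)=\frac1\mu S\Big(1-\sum_{i=1}^D\beta(y_i/h-\theta_i)\Big),\qquad
Q_\theta(y)=\big(h\st(y_i/h-\theta_i)+h\theta_i\big)_{i=1}^D,
\]
where $\mu=\int_{[0,1]^D}S(1-\sum_i\beta(\zeta_i))\,d\zeta\ge(1-4\eta)^D\ge\frac12$. Near $E$ we have $|Q_\theta(y)-y|_\infty\le2h$. Note also that $3h\le1/B$.

A neighbourhood of $E$ is covered by the two open sets
\begin{align*}
O_\theta&=\{y:\dist(y_i/h-\theta_i,\Z)>\eta/2\text{ for all }i\},\\
O'_\theta&=\{y:\dist(y_i/h-\theta_i,\Z)<\eta\text{ for some }i\}.
\end{align*}
In this neighbourhood, $Q_\theta$ is locally constant on $O_\theta$ and $K_\theta$ vanishes on $O'_\theta$. Hence for \emph{every} bounded function $\phi$ on $E^+$, the function $\cT_\theta\phi=K_\theta\cdot(\phi\circ Q_\theta)$ is $C^2$ near $E$, and
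\begin{equation}\label{eq:frozen}
\partial^\alpha\cT_\theta\phi=(\partial^\alpha K_\theta)\cdot(\phi\circ Q_\theta)\qquad(|\alpha|\le2).
\end{equation}
On the convex set $E$, the functions \eqref{eq:frozen} and their Lipschitz constants are bounded by $\Pi\sup|\phi|$.

\emph{Step 2: averaging over shifts.} Let $\theta$ be uniform on $[0,1)^D$. The fractional part $\zeta$ of $y/h-\theta$ is then uniform as well, and $Q_\theta(y)=y-h\zeta$ whenever $K_\theta(y)\ne0$. Thus
\[
\E[\cT_\theta v(y)]=\frac1\mu\int_{[0,1]^D}S\Big(1-\sum_i\beta(\zeta_i)\Big)v(y-h\zeta)\,d\zeta .
\]
This is the convolution of $v$ with a probability density supported in $[0,h]^D$. By Step~1 we may differentiate under the expectation. For $\alpha\in\cA$ we obtain $|\E[\partial^\alpha\cT_\theta v]-\partial^\alpha v|\le Bh^{1/4}=\eps/4$ on $E$.

Apply Lemma~\ref{lem:samp} to $(\partial^\alpha\cT_\theta v)_{\alpha\in\cA}$. It gives shifts $\theta_1,\dots,\theta_N$, with $N\le\Pi$, whose empirical mean is within $\eps/4$ of this expectation on $E$. By \eqref{eq:frozen}, replacing $v$ by $V$ costs at most $\Pi\sup_{E^+}|V-v|\le\eps/4$. Therefore
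\[
\Big|\partial^\alpha\Big(\frac1N\sum_{j=1}^N\cT_{\theta_j}V-v\Big)\Big|\le\frac{3\eps}4\qquad\text{on }E\text{ for all }\alpha\in\cA .
\]
It remains to approximate each $\cT_\theta V$ within $\eps/4$ in $\|\cdot\|_{(m)}$ by an $a$-network of size at most $\Pi(\cN(V)+\Gamma)$ whose depth does not depend on $\theta$. We drop the index $\theta$. Given an approximation $\tilde S$ of $S$, we define $\tilde K$ and $\tilde Q$ by using $\tilde S$ in place of $S$ throughout, with the same $\mu$.

\emph{Step 3: piecewise affine activations.} On a bounded range, the identity is realized exactly by one neuron, using a piece of $a$ with non-zero slope. The function $z_+$ is then realized by two neurons, using a breakpoint of $a$ (cf.\ \cite[Proposition~1]{Yar}). So we may use both functions as activations.

Let $1/\vartheta\in\N$. Let $\tilde S$ be the piecewise linear interpolant of $S$ at the nodes $\vartheta\Z$. Let $\mathrm{sq}$ be a function with at most $CB/\vartheta$ affine pieces that agrees on $[-B-3,B+3]$ with the corresponding interpolant of $z^2$. The interpolation errors and their Lipschitz constants are at most $C\vartheta$. Hence $\|\tilde K-K\|_{(1)}\le\Pi\vartheta$. Since $\tilde S$ is non-decreasing and agrees with $S$ outside $(0,1)$, we have $\tilde K=0$ on $O'$ and $\tilde Q=Q$ on $O$. Consider the network
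\[
\tfrac14\big[\mathrm{sq}(V\circ\tilde Q+\tilde K)-\mathrm{sq}(V\circ\tilde Q-\tilde K)\big].
\]
It vanishes on $O'$, as does $\cT V$. On $O\cap E$ the function $V\circ\tilde Q=V\circ Q$ is locally constant and bounded by $B+1$, and $0\le\tilde K\le2$. So the network is within $\Pi\vartheta$ of $\cT V$ in $\|\cdot\|_{(1)}$. Its size is at most $\Pi/\vartheta+C\cN(V)$. We take $1/\vartheta=\lceil4\Pi/\eps\rceil$.

\emph{Step 4: $C^2$ activations.} Put $\Lambda=1+\|V\|_{C^2(E^+)}$, which is finite. Lemma~\ref{lem:ext}(ii) gives an extended network $\tilde S$ within $\vartheta$ of $S$ in $C^2([-\Pi,\Pi])$. Since $S''$ is Lipschitz, for $\vartheta\le1/\Pi$ we have
\[
\|\tilde K-K\|_{(2)}+\|\tilde Q-Q\|_{(2)}\le\Pi\vartheta\qquad\text{and}\qquad\tilde Q(E)\subseteq E^+ .
\]
The extended network $\tilde K\cdot(V\circ\tilde Q)$ satisfies
\[
\tilde K\cdot(V\circ\tilde Q)-\cT V=(\tilde K-K)\cdot(V\circ\tilde Q)+K\cdot(V\circ\tilde Q-V\circ Q).
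\]
The first term has norm at most $\Pi\Lambda\vartheta$. The second vanishes on $O'$. On $O\cap E$ the map $Q$ is locally constant, so the first and second derivatives of $\tilde Q$ are at most $\Pi\vartheta$ there. By the chain rule, the second term also has norm at most $\Pi\Lambda\vartheta$.

Choose $\vartheta=1/(\Pi\Lambda)$, with $\Pi$ so large that the total error is at most $\eps/8$. The size of $\tilde S$ is then at most $C\ln(\Pi\Lambda)$, and at most $C$ if $a$ is saturating. Finally, Lemma~\ref{lem:ext}(i) converts the extended network into an $a$-network with a further error of at most $\eps/8$.
\end{proof}

\section{ANN approximations for semilinear heat equations}\label{sec:main}

We now combine Propositions~\ref{prop:emul} and~\ref{prop:mlp} to prove Theorem~\ref{thm:act}, and then use Proposition~\ref{prop:der} to prove Theorem~\ref{thm:der}. The last subsection shows that two of the restrictions in these theorems are necessary. In this section ``polynomial'' means polynomial in $d/\eps$.

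\subsection{ANN approximations with arbitrary activation functions}

\begin{proof}[Proof of Theorem~\ref{thm:act}]
Let $B$, $\xi_i$, and $F$ be given by Proposition~\ref{prop:mlp} for the accuracy $\eps/2$. The first layer of $F$ consists of $1$-Lipschitz gates. So a $1/(2B)$-run on inputs that are wrong by at most $1/(2B)$ is a $(1/B)$-run on the correct inputs.

Under \ref{H1}, take the network $G$ for the accuracy $(2B+1/\eps)^{-1}$. We feed $F$ with the networks $(t,x)\mapsto t$ and $(t,x)\mapsto G(x+\xi_i)$.

Under \ref{H2}, take the $B_0$-circuit of Lemma~\ref{lem:bool} for $R=B+1/\eps$ and $\delta=1/(2B)$. In front of $F$ we place one copy of it for each $\xi_i$, in parallel with a chain of gates $\cl_T$ for the time. A $1/(2BB_0)$-run of these circuits delivers the inputs of $F$ up to $1/(2B)$. We feed the combined circuit with $t$ and the coordinates of the $x+\xi_i$, which are affine functions of $(t,x)$.

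In both cases we obtain a polynomial $B_1$, a $B_1$-circuit, and input networks that satisfy the hypotheses of Proposition~\ref{prop:emul} on $E_{d,\eps}$. Every $(1/B_1)$-run has output within $\eps/2$ of $u(t,x)$. If $a$ is regular, Proposition~\ref{prop:emul} with $\delta=1/B_1$ proves item~(ii).

In general, Proposition~\ref{prop:emul}(i) and \eqref{eq:stab} give a polynomial $M\ge1$, independent of $\delta$, such that $|u-U|\le M$ on $E_{d,\eps}$ for every outcome. Choose $1/\delta=B_1+p\ln(2M/\eps)$. As $a$ is Borel measurable, $U$ is jointly measurable in the outcome and the input. Fubini's theorem yields
\[
\E\int|u-U|^p\,d\nu\le(\eps/2)^p+M^pe^{-1/\delta}\le2(\eps/2)^p\le\eps^p .
\]
Some outcome therefore has error at most $\eps$. The size $(B_1/\delta)^C$ is polynomial in $pd/\eps$, which proves item~(i).
\end{proof}

\begin{corollary}\label{cor:unb}
Assume the hypotheses of Theorem~\ref{thm:act} and let $a$ be Lipschitz continuous on $\R$. Let $p\ge1$ and $r'>r>0$, and assume $|g_d(x)|\le\kappa d^\kappa(1+|x|)^r$ for all $d$ and $x$. Let $\nu_d$ be Borel measures on $[0,T]\times\R^d$ with $\int(1+|x|)^{pr'}\,d\nu_d\le\kappa d^\kappa$. Then there is $c>0$ such that for all $d\in\N$, $\eps\in(0,1]$ there is an $a$-network $U$ with $\|u_d-U\|_{L^p(\nu_d)}\le\eps$ and $\cP(U)\le c\,(d/\eps)^c$.
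\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:unb}]
Here constants may also depend on $p,r,r'$. As $a$ is continuous and not affine, the function $\hat a=a(\cdot+s)-a$ is non-constant for some $s$. It is bounded and Lipschitz, so it is a regular admissible activation. Every $\hat a$-network is realized by an $a$-network of at most twice the size.

Let $\delta\in(0,1]$ and let $U_0$ be given by Theorem~\ref{thm:act}(ii) for the accuracy $\delta$. By \eqref{eq:stab} we have $|u|\le Cd^C(1+|x|)^r$. Hence $|U_0|\le M:=Cd^C\delta^{-r}$ on $E_{d,\delta}$. Lemma~\ref{lem:gate}, applied to $\hat a$ and $\cl_M$, gives a network $\Phi$ with $|\Phi(z)-z|\le\delta$ on $[-M,M]$ and $|\Phi|\le CM$ on $\R$.

Put $U=\Phi\circ U_0$. On $E_{d,\delta}$ we have $|u-U|\le2\delta$. Elsewhere $|x|>1/\delta$, and so $|u-U|\le Cd^C(1+|x|)^r\le Cd^C\delta^{r'-r}(1+|x|)^{r'}$. Thus $\|u-U\|_{L^p(\nu_d)}\le Cd^C(\delta+\delta^{r'-r})$, and a polynomial $1/\delta$ suffices.
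\end{proof}

\subsection{ANN approximations for derivatives and PDE residuals}

\begin{proof}[Proof of Theorem~\ref{thm:der}]
By Lemma~\ref{lem:reg} there is $\tau\in(0,1]$, with $1/\tau$ polynomial, such that $v(t,x)=u(t+\tau,x)$ satisfies
\[
|u-v|\le\eps/2\ \text{ on }E_{d,\eps},\qquad|\partial(u-v)|\le\eps/2\ \text{ on }E'_{d,\eps}
\]
for all derivatives $\partial$ in the statement. Let $\cA$ consist of $0$ and the multi-indices of these derivatives, and let $E=E_{d,\eps}$. By Lemma~\ref{lem:reg}(ii), the function $v$ satisfies the hypotheses of Proposition~\ref{prop:der} with a polynomial $B\ge2/\tau$, and it solves the PDE on all of $E$.

Put $\eps'=\eps/(2(d+L+2))$. Theorem~\ref{thm:act}(ii) for the horizon $T+2$, followed by a shift in time, gives a network $V$ of polynomial size with $|V-v|\le(\eps'/B)^C$ on $E^+$. If $a$ is piecewise affine or saturating, then $\Gamma=0$ in Proposition~\ref{prop:der}. In the remaining cases, the input networks in the proof of Theorem~\ref{thm:act} are affine or have first and second derivatives bounded by the exponential of a polynomial. By the last claim of Proposition~\ref{prop:emul}, $\Gamma$ is then polynomial.

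Proposition~\ref{prop:der} thus gives a network $U$ of polynomial size with $|\partial^\alpha(U-v)|\le\eps'$ almost everywhere on $E$ for all $\alpha\in\cA$. By continuity this holds everywhere if $\alpha=0$ or $a\in C^2(\R)$. This proves the estimates for $u-U$ and its derivatives. In case~(ii), subtracting the equation for $v$ gives
\[
|u-U|+|\partial_tU-\Delta_xU-f(U)|\le\eps/2+\eps'+(1+d+L)\eps'=\eps\qquad\text{on }E_{d,\eps}.\qedhere
\]
\end{proof}

\subsection{Necessity of the restrictions}

\begin{proposition}\label{prop:sharp}
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $a$ is affine, there are data satisfying \eqref{eq:data}, \ref{H1}, and \ref{H2} for which the conclusion of Theorem~\ref{thm:act}(i) fails.
\item Let $a$ be the ReLU, a leaky ReLU, or the softplus function. There are data satisfying \eqref{eq:data} and \ref{H1} such that, for every $d$, every $a$-network $U$ with $|\partial_{x_1}(u_d-U)|\le\frac14$ almost everywhere on $[0,T]\times[0,1]^d$ has $\cP(U)>d^d$.
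\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For (i) take $g_d=1$ and $f(z)=z$. Then $u_d=e^t$, whereas all $a$-networks are affine functions. Already for $d=1$ and the uniform measure on $[0,T]\times[0,1]$, the error is bounded away from zero.

For (ii) we use two facts. The real exponential field is o-minimal \cite{Wil}. In an o-minimal structure, the members of a definable family of subsets of $\R$ have a uniformly bounded number of connected components \cite[Chapter~3]{vdD}. The activation $a$ is definable in the real exponential field, and only finitely many architectures have at most $d^d$ parameters. So there is $n_d\in\N$ such that for all $h>0$ and all $a$-networks $U$ on $\R^{d+1}$ with $\cP(U)\le d^d$, the set
\begin{equation}\label{eq:set}
\{s\in\R:U(0,(s+h)e_1)>U(0,se_1)\}
\end{equation}
has at most $n_d$ components. Here $e_1$ is the first unit vector.

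Let $f=0$, $\lambda=2\pi(n_d+3)$, and $g_d(x)=\lambda^{-1}\sin(\lambda x_1)$. Then \eqref{eq:data} holds. Lemma~\ref{lem:gate}, applied to the gate $\lambda^{-1}\sin(\lambda\cl_{2/\eps}(\cdot))$, gives \ref{H1} with a $\kappa$ that does not depend on $\lambda$.

Suppose that $U$ satisfies the derivative bound. By continuity, $s\mapsto U(0,se_1)-g_d(se_1)$ is $\frac14$-Lipschitz on $[0,1]$. For $h=\pi/\lambda$ and $s\in[0,1-h]$ it follows that
\[
\Big|U(0,(s+h)e_1)-U(0,se_1)+\frac2\lambda\sin(\lambda s)\Big|\le\frac\pi{4\lambda}.
\]
So the set \eqref{eq:set} contains every minimum point and no maximum point of $\sin(\lambda s)$ in $[0,1-h]$. It therefore has more than $n_d$ components, and hence $\cP(U)>d^d$.
\end{proof}

\end{document}
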